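# DIMENSION-FREE DISTANCE QUERIES WITH CONCENTRATED GEO-PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering protocols with $\rho$-concentrated geo-privacy (CGP) access a user's point in $\mathbb R^d$ in two ways. They request noisy distances, with error at least of order $\sqrt{T/\rho}$ for $T$ requests, or they request a noisy copy of the point, which is off by about $\sqrt{d/\rho}$. We show that distances can be learned without paying either price. First, a user who publishes a Gaussian copy of her point can also publish the squared length of its noise, to dimension-free accuracy. This single message answers any $T$ distance queries chosen independently of it with error $O(\sqrt{\min\{d,\log T\}/\rho})$, which is optimal. Second, we give a $\rho$-CGP oracle that answers $T$ adaptively chosen distance queries with error $O(\log^4T/\sqrt\rho)$. Both errors are purely additive and hold in every dimension, with no bound on the data or the queries. Consequently, the $(k,z)$-clustering costs of adaptively chosen center sets can be evaluated with polylogarithmic error per point.

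## 1 INTRODUCTION

Center-based clustering objectives depend on the data only through distances to candidate centers. When users hold the points and do not trust the curator, these distances must be reported privately. Metric privacy (Chatzikokolakis et al., 2013) and its Rényi version, CGP (Liang & Yi, 2023), suit this task, since one distance can be reported with noise of order $1/\sqrt\rho$ in any dimension.

Anonymous (2027) builds CGP coresets from two primitives. A *distance query* has dimension-free error, but each use consumes budget. A *point release* can be reused indefinitely, but its error grows as $\sqrt d$. The tension is sharpest in that paper's $k$-center refinement, which asks $2^{O(k\log k/\gamma^2)}$ adaptive queries and incurs an error exponential in $k/\gamma^2$. This suggests a question: **can one primitive be both reusable and dimension-free?**

Earlier methods do not provide one. Debiasing a Gaussian release leaves error of order $d^{1/4}/\sqrt\rho$ even for one query, the classical signal-detection threshold (Baraud, 2002). Private random projections (Kenthapadi et al., 2013; Stausholm, 2021) distort distances multiplicatively. Huang & Roth (2014) answer average-distance queries with a trusted curator. Under the stronger requirement of pure metric privacy, Hu et al. (2026) report distances to $T$ known points with error linear in $\min\{d,T\}$.

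The closest work on adaptivity is that of Nikolov & Tang (2026), who answer adaptive *linear* queries within polylogarithmic factors of the offline factorization mechanism. One can linearize $\|x-c\|^2$ around a reference point, but the error then grows with the distance from $x$ to that point. Taking a Gaussian release as the reference brings back $d^{1/4}$.

**Our Results** We answer the question affirmatively. The table gives errors for constant failure probability, in units of $1/\sqrt\rho$.

| Mechanism | Queries | Error |
|---|---|---|
| Fresh noise per query (Anonymous, 2027) | adaptive | $O(\sqrt{T\log T})$ |
| Gaussian release | adaptive | $O(\sqrt d)$ |
| Debiased Gaussian release | oblivious | $O(d^{1/4}+\sqrt{\log T})$ |
| **Theorems 3.2 and 3.3** | oblivious | $\Theta(\sqrt{\min\{d,\log T\}})$ |
| **Theorem 4.5** | adaptive | $O(\log^4T)$ |

The first result rests on one observation: the distance from a user to *her own release* can be reported about $\sqrt d$ times more accurately than Lipschitz calibration allows. We also show that no independent releases can give dimension-free distances *between* users.

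For the second result, we prove that the same release, kept hidden, tracks the user's distance to the affine hull of adaptively chosen queries. Linear queries then handle displacements inside the hull. For these we use the layered design of Nikolov & Tang (2026), with a new threshold test that is private at every Rényi order.

## 2 PRELIMINARIES

Norms are Euclidean for vectors and spectral for matrices. We write $\Pi_V$ for orthogonal projection onto a linear or affine subspace $V$, and $[a]_+=\max\{a,0\}$.

**Concentrated Geo-Privacy** Let $D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$.

**Definition 2.1** (CGP). *A mechanism $\mathcal M$ on $\mathbb R^d$ is $\rho$-CGP if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho\|x-x'\|^2$ for all $x,x'$ and $\alpha>1$. An interactive mechanism is $\rho$-CGP if its transcript is $\rho$-CGP for every fixed strategy of the curator.*

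Adding $\mathcal N(0,\sigma^2I)$ to a 1-Lipschitz map is $1/(2\sigma^2)$-CGP, and budgets add under adaptive composition (Liang & Yi, 2023).

**Distance Queries** A user holds $x\in\mathbb R^d$, and a query $c\in\mathbb R^d$ asks for $\|x-c\|$. Queries are *oblivious* if they are independent of the user's randomness. They are *adaptive* if each may depend on earlier answers (Bun et al., 2017). Accuracy must hold for every pair of an input and a strategy, so it holds even against a curator who knows $x$. By conditioning on the curator's coins, we may take strategies to be deterministic.

We will estimate squared distances and then take roots. Proofs of all statements appear in Appendix A.

**Lemma 2.2.** *Let $A,B,D\ge0$ and $|E-D^2|\le AD+B$. Put $\widehat D=\sqrt{[E]_+}$ and $M=\max\{D,\widehat D\}$. Then $|\widehat D-D|\le A+\min\{\sqrt B,\,B/M\}$, where $B/0=\infty$.*

## 3 OBLIVIOUS DISTANCE QUERIES WITH CGP

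**Private Construction** If $Z=x+\xi$, then
$$\|Z-c\|^2=\|x-c\|^2+2\langle\xi,x-c\rangle+\|\xi\|^2.\tag{1}$$
Only the last term depends on the dimension, and it is the same for all queries. We let the user report it.

> **Algorithm 1** NORMRELEASE
>
> **Input:** point $x$, budget $\rho$, parameter $\eta>0$.
> 1. Set $\sigma=(1+\eta)/\sqrt{2\rho}$.
> 2. Draw $\xi\sim\mathcal N(0,\sigma^2I_d)$ and an independent Laplace variable $L$ of scale $2\sigma^2/\eta$.
> 3. Output $Z=x+\xi$ and $W=\|\xi\|^2+L$.
>
> The estimate for a query $c$ is $\widehat D(c)=\sqrt{[\|Z-c\|^2-W]_+}$.

**Theoretical Analysis** For typical $Z$, the map $x\mapsto\|Z-x\|^2$ has gradient of length about $2\sigma\sqrt d$, so composition cannot justify this little noise in $W$. However, the change in this map between two inputs is exactly $2\sigma^2$ times the privacy loss already incurred by $Z$. Releasing $W$ therefore only rescales the privacy loss.

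**Lemma 3.1.** *Algorithm 1 is $\rho$-CGP.*

**Theorem 3.2.** *Take $\eta=1$. For any $T$ oblivious queries and $\beta\in(0,1)$, with probability at least $1-\beta$ all estimates have error*
$$O\left(\sqrt{\frac{\min\{d,\log T\}+\log(2/\beta)}{\rho}}\right).$$

The user does not need to know the queries or their number. Moreover, as $\|x-c\|\to\infty$, the error tends in law to $\mathcal N(0,(1+\eta)^2/(2\rho))$. Up to the factor $1+\eta$, every distant query is answered as if it had received the whole budget. The next theorem shows that neither interaction nor advance knowledge of the queries improves the rate.

**Theorem 3.3.** *Let $d\ge2$ and $T\ge3$. If a $\rho$-CGP mechanism answers every list of $T$ queries, on every input, within $\tau$ with probability at least $2/3$, then $\tau=\Omega(\sqrt{\min\{d,\log T\}/\rho})$.*

It matters that one endpoint of each distance is public. The following is a geo-private analogue of the two-party barrier of McGregor et al. (2010).

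**Proposition 3.4.** *There is a constant $C$ such that the following holds for $n\ge C$ and $d\ge C\log n$. If $n$ users each send one $\rho$-CGP message using independent randomness, the optimal error for estimating all pairwise distances with probability $2/3$ is $\Theta((d\log n)^{1/4}/\sqrt\rho)$.*

## 4 ADAPTIVE DISTANCE QUERIES WITH CGP

A curator who sees the output of Algorithm 1 can defeat it by asking $c=Z$. We now let the user keep her releases and send only answers.

### 4.1 LINEAR QUERIES

A linear query $v$ asks for $\langle v,x\rangle$. We keep several Gaussian releases, each responsible for a subspace. A private test flags directions in which a release is inaccurate, and these move to the next release. Layers of geometrically shrinking dimension are due to Nikolov & Tang (2026), and deleting whatever triggers a test goes back to Kaplan et al. (2021).

The privacy analysis of Nikolov & Tang builds on target charging (Cohen & Lyu, 2023), a tool for $(\varepsilon,\delta)$-privacy. CGP presents a further obstacle. Repeating a memoryless test produces a geometric waiting time, and two different geometric laws have infinite Rényi divergence, in one direction, at large orders.

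**A Dissipative Test** Our test slightly shrinks its hidden vector in each tested direction, which limits the leakage along every execution. Shrinking also corrupts the vector. We therefore run $m\ge4$ copies at different rates, chosen so that their values control the value at rate zero. This is Richardson extrapolation at Chebyshev nodes, used in another setting by Low et al. (2019). For $j\in[m]$ and $y\in\mathbb R^m$, define
$$\zeta_j=\sin^2\frac{(2j-1)\pi}{4m},\quad\lambda_j=\frac{\zeta_j}{8m^2},\quad r(y)=\sqrt{1+\|y\|^2},\quad p(y)=\frac1{1+e^{4m-r(y)}}.$$

> **Algorithm 2** MONITOR
>
> **Input:** vector $h$. Initialize $h_1=\dots=h_m=h$.
>
> To test a unit vector $u$, compute $y=(\langle u,h_j\rangle)_{j\le m}$.
> - With probability $p(y)$, output FLAG and set $h_j\leftarrow h_j-y_ju$ for all $j$.
> - Otherwise, output PASS and set $h_j\leftarrow h_j-\lambda_jp(y)y_ju$ for all $j$.

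Write $u_t,y_t,r_t,p_t$ for the values at test $t$. The first lemma bounds the total sensitivity of all tests.

**Lemma 4.1.** *Fix the tests and their outcomes. Let $h$ depend smoothly on a real parameter, and denote derivatives by dots. Then*
$$\sum_{t\text{ flagged}}\|\dot y_t\|^2+\sum_{t\text{ passed}}p_t\|\dot y_t\|^2\le40m^4\|\dot h\|^2.$$

The second shows that a pass certifies the original vector, despite the shrinking.

**Lemma 4.2.** *Consider at most $2^m$ tests, each orthogonal to all previously flagged tests. Let $U$ be their span and $R=\|\Pi_Uh\|$. Suppose that*

*(a) $r_t>3m$ at every flag and $r_t<5m$ at every pass, and*

*(b) $\|\sum_tp_tu_tu_t^\top\|\le2m$.*

*Then there are at most $R^2/(8m)$ flags, and every passed test $u$ satisfies $|\langle u,h\rangle|\le7.1m+4^{-m}R$.*

> **Algorithm 3** LIN
>
> **Input:** $x,T,\beta,\rho$. Set $m=\lceil\log_2(8T/\beta)\rceil$ and $\sigma^2=21m^5/\rho$.
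>
> For $l\in[m]$, draw $Z_l\sim\mathcal N(x,\sigma^2I_d)$ independently and start monitor $l$ on $g_l=(x-Z_l)/\sigma$. Set $V_1=\mathbb R^d$ and $V_2=\dots=V_{m+1}=\{0\}$.
>
> On query $v$, start with answer $0$. For $l=1,\dots,m$:
> 1. Let $w=\Pi_{V_l}v$. If $w=0$, skip this layer. Otherwise test $w/\|w\|$ with monitor $l$.
> 2. On PASS, add $\langle w,Z_l\rangle$ to the answer.
> 3. On FLAG, set $V_l\leftarrow V_l\cap w^\perp$ and $V_{l+1}\leftarrow V_{l+1}\oplus\operatorname{span}(w)$.
>
> Return the accumulated answer.

**Lemma 4.3.** *Algorithm 3 is $\rho$-CGP, even if all $Z_l$ and test outcomes are revealed. When only answers are revealed, with probability at least $1-\beta$ it answers each of $T$ adaptive queries $v$ within $37m^4\|v\|/\sqrt\rho$.*

### 4.2 FROM LINEAR QUERIES TO DISTANCES

**Private Construction** Given a point $a$ and an estimate $R$ of $\|x-a\|^2$, one linear query gives an estimate of $D=\|x-c\|$:
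$$E=R+2\big(\mathrm{LIN}(a-c)-\langle a,a-c\rangle\big)+\|a-c\|^2,\qquad\mathrm{EST}(a,R,c)=\sqrt{[E]_+}.$$
If LIN has error at most $\tau\|v\|$, then
$$|E-D^2|\le\big|R-\|x-a\|^2\big|+2\tau\|a-c\|.\tag{2}$$
We thus need a reference point that is not much farther from $x$ than $c$ is. Measuring a new one at every scale is too costly, since there may be $T$ scales. Algorithm 1 supplies reference points for all large scales at once, leaving only $O(\log T)$ scales to measure directly.

> **Algorithm 4** DIST
>
> **Input:** $x,T,\beta,\rho$. Set $m=\lceil\log_2(32T/\beta)\rceil$ and $\tau=65m^4/\sqrt\rho$.
>
> Draw $(Z,W)$ by Algorithm 1 with budget $\rho/3$ and $\eta=1$, and keep it hidden. Start LIN with parameters $(2T,\beta/2,\rho/3)$.
>
> On query $c_t$, let $A_t$ be the affine hull of $c_1,\dots,c_t$.
> 1. Set $a=\Pi_{A_t}Z$ and $\widehat D=\mathrm{EST}(a,\|Z-a\|^2-W,c_t)$. If $\widehat D\ge T\tau$, return $\widehat D$.
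> 2. If an anchor $(a^*,D^*)$ is stored, set $s=D^*+\tau$ and $\widehat D=\mathrm{EST}(a^*,(D^*)^2,c_t)$. Return this value if $\widehat D\ge s/4$, or $s\le100\tau$, or Step 3 has already run $m$ times.
> 3. Set $D^*=[\|x-c_t\|+\mathcal N(0,3m/(2\rho))]_+$. Store $(c_t,D^*)$ as the anchor and return $D^*$.

**Theoretical Analysis** Let $\xi=Z-x$ and $n_t=x-\Pi_{A_t}x$. The curator may learn the noise along $A_t$. The key point is that it cannot align the normal vector $n_t$ with the noise.

**Lemma 4.4.** *With probability at least $1-(3T+1)e^{-m}$, for all $t\le T$,*
$$\|\Pi_{A_t}Z-\Pi_{A_t}x\|^2\le T\tau^2\qquad\text{and}\qquad|\langle\xi,n_t\rangle|\le\tau\|n_t\|.$$

Together with (2), this gives our main theorem.

**Theorem 4.5.** *For all $d,T\ge1$, $\rho>0$ and $\beta\in(0,1)$, Algorithm 4 is $\rho$-CGP. For every $x\in\mathbb R^d$ and every adaptive strategy, with probability at least $1-\beta$ all $T$ answers have error at most*
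$$22\tau=O\big(\log^4(2T/\beta)/\sqrt\rho\big).$$

## 5 EVALUATING (K,Z)-CLUSTERING COSTS WITH CGP

For $P=\{x_1,\dots,x_n\}$, let $d(x,C)=\min_{c\in C}\|x-c\|$ and $\mathrm{cost}_z(P,C)=\sum_id(x_i,C)^z$.

**Corollary 5.1.** *There are local $\rho$-CGP protocols that, with probability at least $1-\beta$, estimate the $k$-center cost $\max_id(x_i,C)$ within $\tau'$, and $\mathrm{cost}_z(P,C)^{1/z}$ within $n^{1/z}\tau'$ for all $z\ge1$, in each of the following settings:*

*(i) for all nonempty subsets $C$ of an obliviously chosen finite set $F$, from one message per user, with $\tau'=O(\sqrt{\log(2n|F|/\beta)/\rho})$;*

*(ii) for $T$ adaptively chosen sets $C\subseteq\mathbb R^d$ of size at most $k$, with $\tau'=O(\log^4(2nkT/\beta)/\sqrt\rho)$.*

Consider a search tree with $2^{O(k\log k/\gamma^2)}$ center sets, as in Anonymous (2027). Part (ii) reduces the error of the distance reports from exponential to polynomial in $k/\gamma$. It does not affect the separate $\sqrt{d/\rho}$ term that arises when users' points are released to serve as centers.

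## 6 CONCLUSION

A geo-private user can answer many distance queries with an error that is independent of the dimension and polylogarithmic in their number. For oblivious queries, one extra scalar attached to the Gaussian mechanism gives the optimal rate. For adaptive queries in high dimension, the optimal exponent of $\log T$ lies between $1/2$ and $4$, and we leave its value open. Our results are theoretical, and the constants in the adaptive oracle are large.

## A PROOFS

### A.1 OBLIVIOUS QUERIES

**Proof of Lemma 2.2.** Let $\delta=|\widehat D-D|$. Then $\delta M\le|\widehat D^2-D^2|\le AM+B$, so $\delta\le A+B/M$. Also $\delta\le M$, and $\min\{M,B/M\}\le\sqrt B$. ∎

**Proof of Lemma 3.1.** Fix $x,x'$ and $\alpha>1$. Put $\kappa=\sqrt{\alpha(\alpha-1)}$ and $\delta=\|x-x'\|/\sigma$. For two unit-scale Laplace densities $f,f'$ whose centers differ by $u$, direct integration gives (Mironov, 2017)
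$$\int f^\alpha f'^{\,1-\alpha}=\Psi(u):=\frac{\alpha e^{(\alpha-1)|u|}+(\alpha-1)e^{-\alpha|u|}}{2\alpha-1}.$$
On $[0,\infty)$ we have $0\le\Psi'\le(\alpha-1)\Psi$, so $\ln\Psi$ is $(\alpha-1)$-Lipschitz on $\mathbb R$. On $[0,\infty)$ we also have $\Psi''=\kappa^2\Psi-\Psi'\le\kappa^2\Psi$. Hence $\Psi'\cosh(\kappa u)-\kappa\Psi\sinh(\kappa u)$ starts at $0$ and is nonincreasing, which gives $\Psi(u)\le\cosh(\kappa u)$. Therefore
$$\Psi(a+b)\le e^{(\alpha-1)|a|}\cosh(\kappa b).\tag{3}$$

Let $p,q$ be the densities of $Z$ under $x,x'$, and let
$$\ell(z)=\ln\frac{p(z)}{q(z)}=\frac{\|z-x'\|^2-\|z-x\|^2}{2\sigma^2}.$$
Given $Z=z$, the two centers of $W$ differ by $\eta|\ell(z)|$ times the Laplace scale. So the joint release has $e^{(\alpha-1)D_\alpha}=\int p^\alpha q^{1-\alpha}\Psi(\eta\ell)$.

The function $p^\alpha q^{1-\alpha}$ is $e^{\kappa^2\delta^2/2}$ times the density of $\mathcal N(\alpha x+(1-\alpha)x',\sigma^2I)$. Under that law, $\ell=(\alpha-\frac12)\delta^2+\delta G$ with $G$ standard normal. By (3),
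$$e^{(\alpha-1)D_\alpha}\le e^{\kappa^2\delta^2/2}\,e^{\eta\kappa^2\delta^2}\,\mathbb E\cosh(\kappa\eta\delta G)=e^{\kappa^2\delta^2(1+\eta)^2/2}.$$
Thus $D_\alpha\le\alpha\rho\|x-x'\|^2$. ∎

**Proof of Theorem 3.2.** Let $u$ be a unit vector parallel to $x-c$. By (1) and Lemma 2.2, the error is at most $2|\langle\xi,u\rangle|+\sqrt{|L|}$. With probability $1-\beta/2$, we have $|L|\le2\sigma^2\ln(2/\beta)$. The $T$ inner products are bounded by $\sigma\sqrt{2\ln(4T/\beta)}$ with probability at least $1-\beta/2$. With the same probability they are bounded by $\|\xi\|\le\sigma(\sqrt d+\sqrt{2\ln(2/\beta)})$. Use the smaller bound and $\sigma^2=2/\rho$. ∎

**Proof of Theorem 3.3.** We may assume $\tau>0$. Let $N=\min\{T,2^d\}\ge3$. By volume comparison, the ball of radius $6\tau$ about $0$ contains points $c_1,\dots,c_N$ at mutual distances at least $3\tau$. Query them all.

Let $E_j$ be the event that answer $j$ is the only one that is at most $\tau$. These events are disjoint. Let $\mu_j$ and $\mu_0$ be the transcript laws on inputs $c_j$ and $0$. Accuracy and Cauchy–Schwarz give
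$$4/9\le\mu_j(E_j)^2\le e^{D_2(\mu_j\|\mu_0)}\mu_0(E_j)\le e^{72\rho\tau^2}\mu_0(E_j).$$
Summing over $j$ yields $72\rho\tau^2\ge\ln(4N/9)$. ∎

**Proof of Proposition 3.4.** For the upper bound, release $Z_i\sim\mathcal N(x_i,I/(2\rho))$. By Gaussian and chi-square tail bounds, $\|Z_i-Z_j\|^2-d/\rho$ estimates $D^2=\|x_i-x_j\|^2$ within $O(D\sqrt{\log n/\rho}+\sqrt{d\log n}/\rho)$ for all pairs. Apply Lemma 2.2.

For the lower bound, suppose the error is $\tau$. Put $s=3\tau/\sqrt d$ and $\Gamma=\mathcal N(0,s^2I)$. Draw $x_2,\dots,x_n$ independently from $\Gamma$, and set $x_1=x_J$ for a uniform $J\in\{2,\dots,n\}$. Except with probability $ne^{-d/16}$, all other points are at distance at least $3\tau$ from $x_1$. So the messages $Y_1,\dots,Y_n$ identify $J$ with probability at least $1/2$. Fano's inequality gives $I(J;Y)=\Omega(\log n)$.

Comparing with the product of the marginals gives $I(J;Y)\le\max_jI(Y_1;Y_j\mid J=j)$. Letting $\alpha\downarrow1$ in Definition 2.1 bounds the KL divergence between messages by $\rho\|x-x'\|^2$. For any input law $\mu$, joint convexity and Talagrand's (1996) inequality $W_2^2(\mu,\Gamma)\le2s^2\mathrm{KL}(\mu\|\Gamma)$ then give
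$$\mathrm{KL}(\mathcal M_j(\mu)\|\mathcal M_j(\Gamma))\le\rho W_2^2(\mu,\Gamma)\le2\rho s^2\,\mathrm{KL}(\mu\|\Gamma).$$
Take $\mu$ to be the posterior of $x_1$ given $Y_1$ and average. Since $I(x_1;Y_1)\le\rho\,\mathbb E\|x_1\|^2=\rho s^2d$, we obtain $I(J;Y)\le2\rho^2s^4d=162\rho^2\tau^4/d$. ∎

### A.2 THE MONITOR

**Proof of Lemma 4.1.** Define the energy $\mathcal E=\sum_j\|\dot h_j\|^2/\lambda_j$. Since $\zeta_j\ge((2j-1)/(2m))^2$, we have $\sum_j1/\zeta_j\le\pi^2m^2/2\le5m^2$. So initially $\mathcal E\le40m^4\|\dot h\|^2$.

A flag decreases $\mathcal E$ by $\sum_j\dot y_j^2/\lambda_j\ge\|\dot y\|^2$.

For a pass, let $\Lambda=\operatorname{diag}(\lambda_j)$. The Jacobian of $y\mapsto p(y)y$ is $J=pI+p(1-p)yy^\top/r$. Since $p(1-p)\le\min\{\frac14,e^{-|r-4m|}\}$, we have $rp(1-p)\le m+1$. Hence $pI\preceq J\preceq(m+2)I$ and $J\Lambda J\preceq J^2/(8m^2)\preceq J$. The pass replaces $\dot y$ by $\dot y-\Lambda J\dot y$ and leaves the components orthogonal to $u$ unchanged. It therefore decreases $\mathcal E$ by
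$$2\dot y^\top J\dot y-\dot y^\top J\Lambda J\dot y\ge p\|\dot y\|^2.$$
Sum the decreases and use $\mathcal E\ge0$. ∎

**Proof of Lemma 4.2.** The sum $\sum_j\|\Pi_Uh_j\|^2$ starts at $mR^2$ and never increases. At a flag it drops by $\|y\|^2\ge8m^2$. This bounds the number of flags.

Now fix a passed test $u$, with vector $y$. Let $b_1,\dots,b_q$ be the vectors $\sqrt{p_t}\,u_t$ of the earlier passes, in order, and let $B$ have these columns. The projection applied at an earlier flag commutes with all later updates and fixes $u$. Hence $y_j=\phi(\lambda_j)$, where
$$\phi(\lambda)=u^\top(I-\lambda b_qb_q^\top)\cdots(I-\lambda b_1b_1^\top)h=\langle u,h\rangle+\sum_{i\ge1}(-\lambda)^i\,u^\top BN^{i-1}B^\top h,$$
and $N$ is the strictly lower triangular part of $B^\top B$.

A strict lower triangle of order at most $2^m$ splits into $m$ families of dyadic blocks, where blocks in one family share no rows or columns. So (b) gives $\|N\|\le m\|B\|^2\le2m^2$. For $i\ge1$, the coefficient of $\zeta^i$ in $\phi(\zeta/(8m^2))$ is thus at most $4^{-i}R/m$ in absolute value. Its truncation $Q$ to degree below $m$ satisfies
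$$Q(0)=\langle u,h\rangle,\qquad|Q(\zeta_j)-y_j|\le\tfrac43\,4^{-m}R/m.$$

Write $Q(\sin^2(\theta/2))=\sum_{i<m}a_i\cos(i\theta)$. Discrete cosine orthogonality at $\theta_j=(2j-1)\pi/(2m)$ gives $\sum_jQ(\zeta_j)^2=m(a_0^2+\frac12\sum_{i\ge1}a_i^2)$. By Cauchy–Schwarz, $Q(0)^2=(\sum_ia_i)^2\le2\sum_jQ(\zeta_j)^2$. Since $\|y\|<5m$ and $m\ge4$,
$$|\langle u,h\rangle|\le\sqrt2\left(5m+\tfrac43\,4^{-m}R/\sqrt m\right)\le7.1m+4^{-m}R.\qquad∎$$

### A.3 LINEAR QUERIES

The next lemma uses the varying-exponent interpolation familiar from Harnack inequalities (Wang, 1997).

**Lemma A.1.** *Let $(\mu_s)_{s\in[0,1]}$ be a smooth family of positive distributions on a finite set, and let $S_s=\partial_s\ln\mu_s$. If $\mathbb E_{\mu_s}e^{\theta S_s}\le e^{\nu\theta^2/2}$ for all $s$ and $\theta>0$, then $D_\alpha(\mu_1\|\mu_0)\le\alpha\nu/2$ for all $\alpha>1$.*

*Proof.* Put $f=(\mu_1/\mu_0)^{\alpha-1}$, $a(s)=1+\frac{1-s}{\alpha-1}$ and $\Phi(s)=a^{-1}\ln\mathbb E_{\mu_s}f^a$. Let $\tilde\mu\propto f^a\mu_s$ and $\theta=(\alpha-1)a$. Differentiation and the Gibbs variational inequality give
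$$\Phi'(s)=\frac{\theta\,\mathbb E_{\tilde\mu}S_s-\mathrm{KL}(\tilde\mu\|\mu_s)}{(\alpha-1)a^2}\le\frac{\nu\theta^2/2}{(\alpha-1)a^2}=\frac{(\alpha-1)\nu}2.$$
Finally, $\Phi(1)-\Phi(0)=\frac{\alpha-1}\alpha D_\alpha(\mu_1\|\mu_0)$. ∎

We also use a standard consequence of rotation invariance.

**Fact A.2.** *Let $g\sim\mathcal N(0,I)$. Suppose $e_1,e_2,\dots$ are orthonormal, and each $e_i$ is determined by the preceding values $\langle g,e_j\rangle$ and by coins independent of $g$. Then, given those values and coins, $\langle g,e_i\rangle$ is standard normal.*

**Proof of Lemma 4.3.** *Privacy.* Revealing $Z_1,\dots,Z_m$ costs $m/(2\sigma^2)$. Fix their values and the strategy. The remaining transcript is determined by the string of at most $mT$ test outcomes, and each test is determined by the preceding outcomes.

Let $\mu_s$ be the law of this string on input $x'+s(x-x')$, and let $F_t$ indicate a flag. The score is $S_s=\sum_tX_t$, where $X_t=(F_t-p_t)\dot r_t$ are martingale differences. Set
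$$V=\sum_t\big(X_t^2+\mathbb E[X_t^2\mid\text{past}]\big)=\sum_{\text{flagged}}(1-p_t)\dot r_t^2+\sum_{\text{passed}}p_t\dot r_t^2.$$
We have $|\dot r_t|\le\|\dot y_t\|$. Applying Lemma 4.1 to each monitor shows that, on every string,
$$V\le\nu:=40m^5\|x-x'\|^2/\sigma^2.$$
The elementary inequality $e^{w-w^2/2}\le1+w+w^2/2$, applied conditionally to each $\theta X_t$, gives $\mathbb Ee^{\theta S_s-\theta^2V/2}\le1$ (Bercu & Touati, 2008). So Lemma A.1 applies, and the outcomes cost $20m^5/\sigma^2$. The total is at most $\rho$.

*Accuracy.* The spaces $V_l$ always form an orthogonal decomposition of $\mathbb R^d$, and $V_{l+1}\oplus\dots\oplus V_{m+1}$ only grows. So each test at layer $l$ is orthogonal to that layer's earlier flags. Fix a layer, which receives at most $T$ tests, and let $U_l$ be their span. We bound three failure events.

First, each test violates condition (a) of Lemma 4.2 with conditional probability at most $e^{-m}$.

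Second, express the tests in their successive Gram–Schmidt coordinates, as vectors in $\mathbb R^T$. Let $b=1-1/e$ and $M_t=(bp_t-F_t)u_tu_t^\top$. Since $e^{bp}(1-bp)\le1$, we have $\mathbb E[e^{M_t}\mid\text{past}]\preceq I$. For fixed symmetric $H$ and random symmetric $M$, Tropp (2012, Corollary 3.3) states that
$$\mathbb E\operatorname{tr}e^{H+M}\le\operatorname{tr}e^{H+\log\mathbb Ee^M}.$$
Iterating gives $\mathbb E\operatorname{tr}\exp(\sum_tM_t)\le T$, so $\sum_tM_t\preceq mI$ except with probability $Te^{-m}$. The flagged tests are orthonormal, so then $\|\sum_tp_tu_tu_t^\top\|\le(m+1)/b\le2m$. This is condition (b).

Third, with all other coins fixed, the next test at layer $l$ depends on $g_l$ only through its inner products with that layer's earlier tests. By Fact A.2, all Gram–Schmidt coordinates of $g_l$ are at most $\sqrt{2m}$ in absolute value, except with probability $2Te^{-m}$. In that case $\|\Pi_{U_l}g_l\|^2\le2m\dim U_l$.

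Over all layers, the failure probability is at most $4mTe^{-m}\le8T2^{-m}\le\beta$. Suppose no failure occurs. By Lemma 4.2, layer $l$ has at most $\frac14\dim U_l$ flags, and $U_{l+1}$ lies in their span. Layer $m$ thus has at most $T4^{-m}<1$ flags, so $V_{m+1}=\{0\}$ throughout.

Each query $v$ is therefore the orthogonal sum of its at most $m$ passed pieces $w$. Each piece contributes error at most $(7.1m+4^{-m}\sqrt{2mT})\sigma\|w\|\le8m\sigma\|w\|$. The total is at most $8m^{3/2}\sigma\|v\|\le37m^4\|v\|/\sqrt\rho$. ∎

### A.4 ADAPTIVE DISTANCE QUERIES

Here $\sigma^2=6/\rho$ is the variance used by Algorithm 1. Let $H_t$ be the direction space of $A_t$, and let $\xi_t=\Pi_{H_t}\xi$. The quantities in Step 1 satisfy
$$\begin{gathered}a=\Pi_{A_t}x+\xi_t,\qquad\|x-a\|^2=\|n_t\|^2+\|\xi_t\|^2,\\ \|Z-a\|^2-W=\|n_t\|^2+2\langle n_t,\xi\rangle-\|\xi_t\|^2-L.\end{gathered}\tag{4}$$

**Proof of Lemma 4.4.** Fix all coins except $\xi$, and let
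$$K_t=\operatorname{span}\{x-c_1,\dots,x-c_t\}=H_t\oplus\operatorname{span}(n_t).$$
By (4), the first $t$ rounds, and hence $c_{t+1}$, depend on $\xi$ only through its coordinates in $K_t$. So Fact A.2 applies to the Gram–Schmidt vectors of $x-c_1,x-c_2,\dots$. Except with probability $2Te^{-m}$, we get $\|\xi_t\|^2\le\|\Pi_{K_T}\xi\|^2\le2m\sigma^2T\le T\tau^2$ for all $t$.

Let $N_t=\langle\xi,n_t\rangle/(\sigma\|n_t\|)$, with $N_t=0$ if $n_t=0$. Set $n_0=0$, $H_0=\{0\}$ and $Y_t=e^{N_t^2/4}$. The vector $n_t$ lies in $K_t$ and is orthogonal to $H_{t-1}$. It is therefore a combination of $n_{t-1}$ and the new Gram–Schmidt vector, if there is one.

If $n_t\ne0$, it follows that $N_t=bN_{t-1}+\sqrt{1-b^2}\,G$, where $b\in[-1,1]$ is determined by the past and $G$ is a fresh standard normal. With $\omega=2b^2/(1+b^2)\in[0,1]$, Gaussian integration gives
$$\mathbb E[Y_t\mid\text{past}]=\sqrt{2-\omega}\;Y_{t-1}^{\,\omega}\le(\sqrt e)^{1-\omega}Y_{t-1}^{\,\omega}\le\max\{\sqrt e,Y_{t-1}\}\le Y_{t-1}+1.$$
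The final bound also holds if $n_t=0$. So $Y_t+T-t$ is a nonnegative supermartingale starting at $T+1$. By Ville's inequality, $\max_t|N_t|\le2\sqrt m$ except with probability $(T+1)e^{-m}$. Finally, $2\sigma\sqrt m\le\tau$. ∎

**Proof of Theorem 4.5.** *Privacy.* Reveal $(Z,W)$ at the start, at cost $\rho/3$. Given its value, the algorithm is a strategy that interleaves queries to LIN with at most $m$ Gaussian reports of 1-Lipschitz functions. Include these reports, and LIN's releases and test outcomes, in the transcript.

Fix $x,x',\alpha$. If a report has means $b,b'$ under the two inputs, its densities satisfy
$$\varphi_b^\alpha\varphi_{b'}^{1-\alpha}\le\exp\left(\alpha(\alpha-1)\frac{\rho}{3m}\|x-x'\|^2\right)\varphi_{\alpha b+(1-\alpha)b'}.$$
Substitute this bound for each report in the integral defining $D_\alpha$. The exponential factors cost at most $\rho/3$ in total. What remains is the corresponding integral for LIN against a strategy that samples each report itself from $\varphi_{\alpha b+(1-\alpha)b'}$. That strategy is the same under both inputs, so Lemma 4.3 bounds its cost by $\rho/3$.

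*Accuracy.* Assume the following four events:

- LIN has error at most $\tau\|v\|$ on every query $v$.
- The conclusion of Lemma 4.4 holds.
- $|L|\le\tau^2$.
- Every report in Step 3 has error at most $\tau$.

They fail with probabilities at most $\beta/2$, $(3T+1)e^{-m}$, $e^{-m}$ and $2Te^{-m}$, which sum to less than $\beta$. Write $D=\|x-c_t\|$.

In Step 1, we have $\|n_t\|\le D$ and $\|a-c_t\|\le D+\sqrt T\tau$. By (2) and (4),
$$|E-D^2|\le(2\tau D+2T\tau^2+\tau^2)+2\tau(D+\sqrt T\tau)\le4\tau D+5T\tau^2.$$
By Lemma 2.2, the error is at most $9\tau$ whenever $\max\{D,\widehat D\}\ge T\tau$. So an answer returned here is accurate, and otherwise $D\le(T+9)\tau$.

In Step 2, we have $\|x-a^*\|\le s$ and $|(D^*)^2-\|x-a^*\|^2|\le2\tau s$. So (2) gives $|E-D^2|\le2\tau D+4\tau s$. By Lemma 2.2, the error is at most $18\tau$ if $\max\{D,\widehat D\}\ge s/4$, and at most $22\tau$ if $s\le100\tau$.

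It remains to check that the cap on Step 3 causes no error. The first anchor has $s\le12T\tau$. An anchor is replaced only if $\widehat D<s/4$ and $s>100\tau$. In that case $D\le s/4+18\tau$, so the new value of $s$ is at most $D+2\tau\le s/2$. An $m$-th anchor therefore has $s\le24T\tau2^{-m}<100\tau$, a case already covered. ∎

**Proof of Corollary 5.1.** Each user runs Algorithm 1 in case (i), or Algorithm 4 for $kT$ queries in case (ii), with failure probability $\beta/n$. For each user, the other users form part of the curator's strategy. Taking the minimum estimate over $c\in C$ approximates every $d(x_i,C)$ within $\tau'$. The triangle inequality in $\ell_\infty$ and $\ell_z$ gives the claim. ∎
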